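# AN $O(k^3\log k\cdot\log n)$-APPROXIMATION FOR NODE-CONNECTIVITY NETWORK DESIGN WITH NODE-WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Node-Weighted Survivable Network Design (NWSND) we are given an undirected graph with node-weights, a set $U$ of terminals, and requirements $r(s,t)\le k$ between terminals. The goal is a lightest subgraph with $r(s,t)$ internally disjoint $st$-paths for all $s,t\in U$. Nutov [*SIAM J. Comput.*, 39 (2010), pp. 3001–3022] obtained ratio $O(\log|U|)$ for $k=2$, while the best published ratio for larger $k$ is $O(k^4\log^2|U|)$. We give a randomized algorithm with ratio $O(k^3\log k\cdot\log|U|)$. For every fixed $k$ this is optimal up to a constant factor unless P = NP. When all terminals require $k$ paths to a common root, we obtain ratio $O(k\log k+\log^2k\cdot\log|U|)$. Both results follow from a general theorem: a fractional node-cover of $m$ uncrossable families, with $\nu$ minimal sets in total, can be rounded with loss $O(m+\log\nu)$ rather than $O(m\log\nu)$, under a standard oracle assumption. We also show that the linear dependence on $m$ is necessary. The same reduction rules out ratio $k^{1-\varepsilon}\,\mathrm{polylog}(n)$ for the version with edge-disjoint paths, unless NP has quasi-polynomial time algorithms. This answers a question of Nutov.

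**Key words.** survivable networks, node-weights, node-connectivity, uncrossable families, approximation algorithms

**AMS subject classifications.** 68W25, 05C40, 68Q17

## 1. Introduction

### 1.1. Motivation, problem definition, and previous work

A network that must survive the failure of its switches needs node-disjoint paths. If the switches are also what we pay for, the weights belong on the nodes. Let $\kappa_H(s,t)$ be the maximum number of internally disjoint $st$-paths in $H$. We study the following problem.

**Node-Weighted Survivable Network Design (NWSND).**
*Instance:* An undirected graph $G=(V,E)$, weights $w(v)\ge0$ for $v\in V$, terminals $U\subseteq V$, and integer requirements $r(s,t)\ge 0$ on pairs of terminals.
*Objective:* Find a subgraph $H$ of minimum node-weight that contains $U$ and has $\kappa_H(s,t)\ge r(s,t)$ for all pairs.

We write $k$ for the largest requirement. With edge-disjoint paths in place of internally disjoint ones, the problem is called Node-Weighted Steiner Network (NWSN). Both problems contain their edge-weighted versions, since edges can be subdivided. Logarithms inside $O(\cdot)$ are taken to be at least 1, and $H(n)$ is the $n$th harmonic number.

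For edge-weights, Jain [11] gave ratio 2 for edge-connectivity, and Fleischer, Jain, and Williamson [9] extended it to element-connectivity. Chuzhoy and Khanna [6] reduced node-connectivity to $O(k^3\log|U|)$ element-connectivity instances, which gives ratio $O(k^3\log|U|)$. A polynomial dependence on $k$ is needed under standard assumptions [3].

For node-weights and $k=1$, Klein and Ravi [12] gave ratio $O(\log|U|)$. This is optimal unless P = NP, as the problem contains Set-Cover [7]. Nutov [15] extended their algorithm to covers of an arbitrary uncrossable family. He derived ratio $O(k\log|U|)$ for NWSN and ratio $O(\log|U|)$ for NWSND with $k=2$. In [16] he obtained $O(k^4\log^2|U|)$ for general NWSND and $O(k^2\log|U|)$ for rooted requirements. Chekuri, Ene, and Vakilian proved bounds of this kind relative to a linear program [4], and obtained $O(k^4\log |V|)$ for NWSND in proper minor-closed graph classes [5].

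The two logarithms in the general bound have different sources. One counts the instances in the reduction of [6], and the other is the Set-Cover loss in each instance. To our knowledge, no ratio $O(\log|U|)$ has been published for general graphs, even for $k=3$.

### 1.2. Our results

We show that the two logarithms add rather than multiply.

**THEOREM 1.1.** *NWSND admits an $O(k^3\log k\cdot\log|U|)$-approximation algorithm that is randomized and runs in expected polynomial time.*

Thus, unless P = NP, the approximation threshold of NWSND is $\Theta(\log|U|)$ for every fixed $k$; for fixed $k$ the algorithm can be made deterministic. For all $k$, the ratio is within a factor $O(\log k)$ of the edge-weighted ratio of [6].

In *Rooted NWSND* there is a root $s\in U$, we have $r(s,t)=k$ for all $t\in U-s$, and all other requirements are zero.

**THEOREM 1.2.** *Rooted NWSND admits a deterministic $O(k\log k+\log^2k\cdot\log|U|)$-approximation algorithm.*

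The first term is the edge-weighted ratio of [16]. Both theorems hold relative to the natural flow relaxation, and both come from a general covering theorem.

**DEFINITION 1.1.** Let $N$ be a set of *nodes* and let $\Omega$ be a ground-set. Each $v\in N$ has a set $\Omega(v)\subseteq\Omega$ of *ports*.

- A node $v$ *covers* $X\subseteq\Omega$ if it has a port in $X$ and a port outside $X$. We write $\partial X$ for the set of nodes covering $X$.
- A set $A\subseteq N$ covers a family $\mathcal F\subseteq2^\Omega$ if $A\cap\partial X\neq\emptyset$ for all $X\in\mathcal F$. A vector $x\in\mathbb R_{\ge0}^N$ is a *fractional cover* if $x(\partial X)\ge1$ for all $X\in\mathcal F$.
- A pair of elements of $\Omega$ covers $X$ if exactly one of them is in $X$. For a set $J$ of pairs, $\mathcal F_J$ consists of the members of $\mathcal F$ covered by no pair in $J$.
- $\mathcal F$ is *uncrossable* if, for all $X,Y\in\mathcal F$, it contains both $X\cap Y$ and $X\cup Y$, or both $X-Y$ and $Y-X$.
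- The inclusion-minimal members of $\mathcal F$ are its *min-cores*. They form the family $\mathcal C(\mathcal F)$.

In our applications $\Omega$ is the edge-set of a graph, and the ports of a node are its incident edges.

**Node-Weighted Multi-Family Cover (NWMFC).**
*Instance:* A set $N$ of nodes with weights $w\ge0$, and uncrossable families $\mathcal F_1,\dots,\mathcal F_m$. Each family may have its own ground-set and its own ports for the nodes.
*Objective:* Find a minimum-weight subset of $N$ that covers every $\mathcal F_i$.

The families need not be listed explicitly.

*Assumption 1.* For each family $\mathcal F$ and each set $J$ of pairs, $\mathcal C(\mathcal F_J)$ is computable in polynomial time.

Let $\nu=\sum_i|\mathcal C(\mathcal F_i)|$, and write $w(x)=\sum_v w(v)x_v$.

**THEOREM 1.3.** *Under Assumption 1, there is a deterministic polynomial time algorithm that, given a common fractional cover $x$ of $\mathcal F_1,\dots,\mathcal F_m$, finds a common cover of weight at most $(16m+4H(\nu))\cdot w(x)$.*

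The logarithmic term is needed already for $m=1$. The next theorem shows that the linear term is needed too. It also answers the question in [15] of whether NWSN admits a ratio sublinear in $k$. The evidence given there relied on the hardness of Densest $\ell$-Subgraph.

**THEOREM 1.4.** *Consider NWSN with maximum requirement $k$, or NWMFC with $m=k$ families satisfying Assumption 1, and let $n$ be the instance size. For both problems the following hold.*

- *For every fixed $k\ge5$, approximation within $k/4$ is NP-hard.*
- *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$, no polynomial time algorithm has ratio $k^{1-\varepsilon}\log^cn$, or ratio $k/5+\log^cn$, for any constants $c,\varepsilon>0$.*

Our main tool is Theorem 2.2, which splits the covering of one family into two tasks. The first is to make certain explicitly computed hypergraphs connected. The second is to complete any solution of the first into a cover, and it costs only $O(w(x))$. The hypergraphs are fixed before any node is bought. Hence those of all $m$ families can be connected by a single greedy run.

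We use the primal-dual method of Williamson et al. [18], the order of augmentation of Goemans et al. [10], and the decompositions of [6, 16]. The greedy step is a case of submodular covering [19]; see also [2]. The closest earlier idea that we know of is due to Koutsoutis, Lerner, Levin, and Yu [13]. For Steiner trees and forests, they sample from a fractional solution to remove nodes shared by several dual balls, and then run an edge-weighted greedy algorithm. Both of their stages lose a logarithm, whereas we need the second stage to lose only a constant.

Section 2 proves the splitting theorem. Sections 3, 4, 5, and 6 prove Theorems 1.3, 1.1, 1.2, and 1.4, in that order.

## 2. Splitting covers of uncrossable families

Throughout this section $\mathcal F$ is an uncrossable family satisfying Assumption 1, and $x$ is a fractional cover of it. In particular, $\emptyset,\Omega\notin\mathcal F$.

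### 2.1. Clusters

We recall three standard properties; see [18] and [15, Fact 2.2 and Proposition 2.4].

**FACT 2.1.**

(i) *$\mathcal F_J$ is uncrossable for every set $J$ of pairs.*

(ii) *A member of $\mathcal F$ contains every min-core that it intersects. Hence the min-cores are pairwise disjoint.*

(iii) *If $I$ is an inclusion-minimal set of pairs covering $\mathcal F$, then there is a laminar family $\{W_e:e\in I\}\subseteq\mathcal F$ such that $e$ is the only pair of $I$ covering $W_e$.*

Consequently, if $J\subseteq J'$, then each min-core of $\mathcal F_{J'}$ contains some min-core of $\mathcal F_J$, and it contains all those that it intersects.

**DEFINITION 2.1.** Let $\mathcal K$ be a collection of at least two pairwise disjoint subsets of $\Omega$. A node *meets* a set if it has a port in it. A node *crosses* a partition of $\mathcal K$ into two nonempty parts if it meets a set from each part.

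- $\mathcal K$ is a *cluster* if, for every such partition, the crossing nodes have total $x$-value at least $1/2$.
- A set $R\subseteq N$ *connects* $\mathcal K$ if every such partition is crossed by a node of $R$.

**THEOREM 2.2 (the splitting theorem).** *One can compute in polynomial time clusters $\mathcal K_1,\dots,\mathcal K_q$, with $\sum_i(|\mathcal K_i|-1)\le|\mathcal C(\mathcal F)|$, that have the following property. Given any $R\subseteq N$ that connects all of them, one can compute in polynomial time a set $A\subseteq N$ such that $R\cup A$ covers $\mathcal F$ and $w(A)\le16\,w(x)$.*

The usual edge-weighted analysis fails for node-weights because one node can cover many min-cores. The next lemma shows that substantial sharing of this kind forces a cluster. Write $\partial\mathcal K=\bigcup_{C\in\mathcal K}\partial C$.

**LEMMA 2.3.** *Let $\mathcal C$ be a collection of pairwise disjoint members of $\mathcal F$. In polynomial time one can find a cluster contained in $\mathcal C$ or determine that there is none. If there is none, then $x(\partial\mathcal K)\ge|\mathcal K|/2$ for every $\mathcal K\subseteq\mathcal C$.*

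*Proof.* Regard each node $v$ as a hyperedge of capacity $x_v$ on the sets that it meets. If $|\mathcal C|\ge2$, compute a minimum cut of this hypergraph. If its value is at least $1/2$, then $\mathcal C$ is a cluster. Otherwise every cluster lies on one side of the cut, and we recurse on both sides.

Suppose that there is no cluster, and let $\mathcal K\neq\emptyset$. Let $d_{\mathcal K}(v)$ be the number of sets of $\mathcal K$ that $v$ meets, and put
$$g(\mathcal K)=\sum_v x_v\max\{d_{\mathcal K}(v)-1,0\}.$$
For a partition of $\mathcal K$ into $\mathcal K'$ and $\mathcal K''$, the difference $g(\mathcal K)-g(\mathcal K')-g(\mathcal K'')$ equals the $x$-value of the crossing nodes. If $|\mathcal K|\ge2$, some partition makes this less than $1/2$. By induction, $g(\mathcal K)\le(|\mathcal K|-1)/2$. Therefore
$$|\mathcal K|\le\sum_{C\in\mathcal K}x(\partial C)\le\sum_{v\in\partial\mathcal K}x_v\,d_{\mathcal K}(v)\le x(\partial\mathcal K)+g(\mathcal K)\le x(\partial\mathcal K)+\frac{|\mathcal K|}2.\qquad\square$$

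### 2.2. The growth process

For every node $v$ and every two distinct ports $a,b\in\Omega(v)$, introduce a *link* $ab$ of cost $w(v)$, owned by $v$. A node covers a set if and only if one of its links does.

The process maintains a clock $\tau$, values $y(X)$ for $X\in\mathcal F$, and a set $J$ of pairs. Initially $\tau=0$, $y=0$, and $J=\emptyset$. The *load* of a link is the sum of $y(X)$ over the sets $X$ that it covers. A link is *tight* if its load equals its cost. The min-cores of $\mathcal F_J$ are called *active*. While there is an active set, perform the first applicable step.

1. If a tight link covers an active set, add this link to $J$.
2. If some collection $\mathcal K$ of active sets is a cluster, record $\mathcal K$. Choose an element from each set of $\mathcal K$, and add to $J$ the pairs of a path on these elements. We call these pairs *virtual*.
3. Increase $\tau$, and $y(C)$ for all active sets $C$, at unit rate until a link covering an active set becomes tight.

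No load ever exceeds its cost. Each execution of Step 3 ends, because every member of $\mathcal F$ is covered by some link, and it is followed by Step 1. Step 1 is applied at most once per link.

The number of active sets never increases. After Step 2, a new active set that contains one set of $\mathcal K$ contains them all, so this number drops by at least $|\mathcal K|-1$. Hence the process is polynomial, and the recorded clusters satisfy the size bound in Theorem 2.2.

Let $\mathcal C_\tau$ be the collection of active sets at time $\tau$, after all applications of Steps 1 and 2 at that time. Put $\mathcal C_\tau=\emptyset$ from the time of termination on. Then $\mathcal C_\tau$ contains no cluster, and no tight link covers any of its sets.

**LEMMA 2.4.** $\int_0^\infty|\mathcal C_\tau|\,d\tau\le8\,w(x)$.

*Proof.* Let $\mathcal S_\tau$ consist of those $C\in\mathcal C_\tau$ that are contained in a set of $\mathcal C_\sigma$ for every $\sigma\in[\tau,2\tau]$. Starting from a set of $\mathcal C_{2\tau}$ and going backward through the steps, we find a nested sequence of active sets inside it. So each of the disjoint sets of $\mathcal C_{2\tau}$ contains a set of $\mathcal S_\tau$. By Lemma 2.3,
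$$|\mathcal C_{2\tau}|\le|\mathcal S_\tau|\le2\,x(\partial\mathcal S_\tau).\tag{1}$$

Fix a node $v$. We claim that the times $\tau$ with $v\in\partial\mathcal S_\tau$ have measure at most $2w(v)$. Suppose that $\tau\ge w(v)$ and that $v$ covers $C\in\mathcal S_\tau$. Put $\tau'=\tau+w(v)\le2\tau$. For $\sigma\in[\tau,\tau']$, let $C_\sigma$ be the set of $\mathcal C_\sigma$ containing $C$. By Fact 2.1(ii), these sets increase with $\sigma$.

Choose a port $a\in C$ of $v$. If $v$ had a port $b\notin C_{\tau'}$, then its link $ab$ would cover $C_\sigma$ for all $\sigma\in[\tau,\tau']$. At time $\tau'$ this link would be tight and would cover a set of $\mathcal C_{\tau'}$, which is impossible. Thus $\Omega(v)\subseteq C_{\tau'}$. By Fact 2.1(ii), $v$ covers no set of $\mathcal C_\sigma$ for any $\sigma\ge\tau'$.

It follows that the times $\tau\ge w(v)$ with $v\in\partial\mathcal S_\tau$ lie in an interval of length $w(v)$. The times below $w(v)$ contribute at most another $w(v)$, and the claim holds. Integrating (1),
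$$\frac12\int_0^\infty|\mathcal C_\tau|\,d\tau=\int_0^\infty|\mathcal C_{2\tau}|\,d\tau\le2\sum_v x_v\cdot2w(v)=4\,w(x).\qquad\square$$

### 2.3. Proof of Theorem 2.2

Let $R$ connect all recorded clusters, and let $\mathcal G$ consist of the members of $\mathcal F$ that $R$ does not cover. Applying Fact 2.1(i) to all links owned by $R$ shows that $\mathcal G$ is uncrossable. We first show that $R$ can take the place of the virtual pairs.

**LEMMA 2.5.** *At every point of the process, if $L$ is the set of links in $J$, then $\mathcal G_L\subseteq\mathcal F_J$.*

*Proof.* The inclusion holds initially, and Steps 1 and 3 preserve it. Consider Step 2 with a cluster $\mathcal K$, and let $X\in\mathcal G_L$. Before the step $X\in\mathcal F_J$, so every set of $\mathcal K$ is inside $X$ or disjoint from it. If both cases occurred, a node of $R$ crossing this partition of $\mathcal K$ would cover $X$. Hence only one case occurs, and no new virtual pair covers $X$. $\square$

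At termination $\mathcal F_J=\emptyset$, so the added links cover $\mathcal G$. Examine them in reverse order of addition, and delete a link whenever the remaining ones still cover $\mathcal G$. Assumption 1 makes this test polynomial. Let $I$ be the set of surviving links, and let $\deg_I(C)$ be the number of them that cover $C$.

**LEMMA 2.6.** *For every $\tau$, $\sum_{C\in\mathcal C_\tau}\deg_I(C)\le2|\mathcal C_\tau|$.*

*Proof.* Let $J$ and $L$ be as at time $\tau$, and put $I'=I-L$. No link of $L$ covers a set of $\mathcal C_\tau$, so we may assume that $I'\neq\emptyset$. When a link of $I'$ was examined, all of $L\cup I$ was still present. Hence $I'$ is an inclusion-minimal cover of $\mathcal G_L$. Let $\mathcal W=\{W_e:e\in I'\}\subseteq\mathcal G_L$ be the laminar family of Fact 2.1(iii). By Lemma 2.5, $\mathcal W\subseteq\mathcal F_J$.

Consider the inclusion tree of $\mathcal W\cup\{\Omega\}$, and assign each element of $\Omega$ to the smallest set of the tree that contains it. A link $e\in I'$ covers only $W_e$ among the sets of $\mathcal W$. So its ends are assigned to $W_e$ and to the parent of $W_e$, and the links of $I'$ correspond to the edges of the tree.

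By Fact 2.1(ii) for $\mathcal F_J$, all elements of a set $C\in\mathcal C_\tau$ are assigned to one vertex of the tree. Mark these vertices, and let $p\le|\mathcal C_\tau|$ be their number. The sum in the lemma is at most the sum of the degrees of the marked vertices.

Every minimal set of $\mathcal W$ contains an active set and so is marked. Thus every unmarked vertex other than the root has degree at least 2, and the root has degree at least 1. If there are $u$ unmarked vertices, the marked degrees sum to at most $2(p+u-1)-(2u-1)<2p$. $\square$

Let $A$ be the set of owners of the links in $I$. Then $R\cup A$ covers $\mathcal F$. All links of $I$ are tight, so Lemmas 2.6 and 2.4 give
$$w(A)\le\sum_Xy(X)\deg_I(X)=\int_0^\infty\sum_{C\in\mathcal C_\tau}\deg_I(C)\,d\tau\le16\,w(x).$$
This proves Theorem 2.2.

## 3. Covering several uncrossable families (proof of Theorem 1.3)

Apply the first part of Theorem 2.2 to each $\mathcal F_i$, and put all the resulting clusters in one list.

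**LEMMA 3.1.** *A set $R$ that connects all clusters in the list and has $w(R)\le4H(\nu)\,w(x)$ can be found in polynomial time.*

*Proof.* For a cluster $\mathcal K$, call two of its sets adjacent if some node of $R$ meets both, and let $p_{\mathcal K}(R)$ be the number of connected components. Put
$$\Phi(R)=\sum_{\mathcal K}(p_{\mathcal K}(R)-1).$$
Then $\Phi(\emptyset)\le\nu$, and $\Phi(R)=0$ exactly when $R$ connects all the clusters.

Suppose that $\mathcal K$ has $p\ge2$ components. For each component, the nodes that meet it and some other component have $x$-value at least $1/2$. Adding a node that meets $d\ge2$ components reduces their number by $d-1\ge d/2$. Hence
$$\sum_vx_v\,\big(p_{\mathcal K}(R)-p_{\mathcal K}(R+v)\big)\ge p/4.$$
Summing over the clusters gives $\sum_vx_v(\Phi(R)-\Phi(R+v))\ge\Phi(R)/4$. So if $\Phi(R)>0$, some node $v$ decreases $\Phi$ and satisfies
$$\frac{w(v)}{\Phi(R)-\Phi(R+v)}\le\frac{4\,w(x)}{\Phi(R)}.$$
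Start with $R=\emptyset$ and add such nodes until $\Phi(R)=0$. A step that lowers $\Phi$ from $a$ to $b$ costs at most $4w(x)(a-b)/a\le4w(x)(H(a)-H(b))$. These bounds telescope. $\square$

With this single set $R$, the second part of Theorem 2.2 gives sets $A_1,\dots,A_m$. The set $R\cup A_1\cup\dots\cup A_m$ covers all the families and weighs at most $(4H(\nu)+16m)\,w(x)$. This proves Theorem 1.3.

## 4. Algorithm for NWSND (proof of Theorem 1.1)

Assume that the instance is feasible. We may set aside isolated terminals, since they have no positive requirements. Subdivide every edge by a node of weight zero, so that no two terminals are adjacent. Let $\Omega=E$, and let $\Omega(v)$ be the set of edges at $v$.

A terminal $t$ is *inside* $X\subseteq E$ if $\Omega(t)\subseteq X$, and *outside* $X$ if $\Omega(t)\cap X=\emptyset$. Otherwise $t\in\partial X$. The set $X$ *separates* two terminals if one is inside it and the other is outside it. For $U\subseteq B\subseteq V$, write $\kappa_B$ for connectivity in $G[B]$, and put $b(X)=|B\cap\partial X|$.

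**FACT 4.1.** *For terminals $s\ne t$, $\kappa_B(s,t)=\min\{b(X):X\text{ separates }s,t\}$.*

*Proof.* If $X$ separates $s,t$, then every $st$-path has an internal node in $\partial X$. Conversely, Menger's theorem gives a set $Z\subseteq B-\{s,t\}$ of size $\kappa_B(s,t)$ that disconnects $s$ from $t$ in $G[B]$. Let $X$ consist of the edges of $G$ with an end in the component of $s$ in $G[B]-Z$. Then $X$ separates $s,t$, and $B\cap\partial X\subseteq Z$. $\square$

The function $b$ is a hypergraph cut function, so
$$b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y),\qquad b(X)+b(Y)\ge b(X-Y)+b(Y-X).\tag{2}$$
Both inequalities hold separately for the contribution of each node of $B$.

Let $x^*\in[0,1]^V$ minimize $w(x^*)$ subject to the following constraints: $x^*=1$ on $U$, and for every pair $s,t$ the capacities $x^*$ on $V-\{s,t\}$ support an $st$-flow of value $r(s,t)$. This linear program has polynomial size, and $w(x^*)\le\mathsf{opt}$. If $X$ separates $s,t$, then $x^*(\partial X)\ge r(s,t)$.

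The algorithm starts with $B=U$ and runs iterations $j=k,k-1,\dots,1$. At the start of iteration $j$,
$$\kappa_B(s,t)\ge r(s,t)-j\quad\text{for all pairs }s,t.\tag{3}$$
Call $X$ *critical* if it separates some pair $s,t$ with $b(X)=r(s,t)-j$. By Fact 4.1, adding to $B$ nodes of $V-B$ that cover all critical sets establishes (3) for $j-1$. For a critical set $X$,
$$x^*(\partial X-B)\ge r(s,t)-b(X)=j.\tag{4}$$
So $x^*/j$, restricted to $N=V-B$, is a fractional cover of the critical sets.

For $T\subseteq U$, let $\mathcal F(T)$ consist of the sets $X$ with $T\cap\partial X=\emptyset$ that separate some pair $s,t\in T$ with $b(X)=r(s,t)-j$.

**LEMMA 4.2.** *If (3) holds, then $\mathcal F(T)$ is uncrossable, has at most $|T|$ min-cores, and satisfies Assumption 1.*

*Proof.* The sets $X$ with $T\cap\partial X=\emptyset$ are closed under union, intersection, and difference. On these sets, the map $X\mapsto X_T=\{t\in T:t\text{ is inside }X\}$ preserves all three operations. For $S\subseteq T$ let $\rho(S)=\max\{r(s,t):s\in S,\ t\in T-S\}$, with $\max\emptyset=0$. It is standard (cf. [10, 11]) that
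$$\rho(S)+\rho(S')\le\max\{\rho(S\cap S')+\rho(S\cup S'),\ \rho(S-S')+\rho(S'-S)\}.$$
By (2), the function $f(X)=\rho(X_T)-b(X)$ satisfies the same inequality. By (3) we have $f\le j$, and $\mathcal F(T)$ consists of the sets with $f(X)=j$. Hence $\mathcal F(T)$ is uncrossable. Its min-cores are disjoint, and each has a terminal of $T$ inside, so there are at most $|T|$ of them.

Given $J$, form a hypergraph on $\Omega$ as follows. The sets $\Omega(v)$ for $v\in B-T$ are hyperedges of capacity 1. The sets $\Omega(t)$ for $t\in T$, and the pairs of $J$, are hyperedges of infinite capacity. For every ordered pair $s,t\in T$, compute the inclusion-minimal minimum cut that contains $\Omega(s)$ and avoids $\Omega(t)$, and keep it if its value is $r(s,t)-j$. The minimal sets among those kept are the min-cores of $\mathcal F(T)_J$. $\square$

We now use the sampling of Chuzhoy and Khanna [6]. Let $m=\lceil e(k+1)^2(k+2)\ln|U|\rceil$. Choose $T_1,\dots,T_m$ by putting each terminal in each $T_i$ independently with probability $1/(k+1)$.

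**LEMMA 4.3** (cf. [6]). *With probability at least $1-1/|U|$, for all distinct $s,t\in U$ and all $Z\subseteq U-\{s,t\}$ with $|Z|<k$, some $T_i$ contains $s,t$ and is disjoint from $Z$.*

*Proof.* One set $T_i$ serves a given triple $(s,t,Z)$ with probability at least $1/(e(k+1)^2)$. So all $m$ sets fail with probability at most $|U|^{-(k+2)}$. There are at most $|U|^{k+1}$ triples. $\square$

Suppose that this event holds. If $X$ is critical for $s,t$, then $Z=U\cap\partial X$ avoids $s,t$ and has size at most $b(X)<k$. Hence the critical sets are exactly the members of $\mathcal F(T_1)\cup\dots\cup\mathcal F(T_m)$.

In iteration $j$ we cover these $m$ families by Theorem 1.3, using the fractional cover $x^*/j$. After the last iteration $G[B]$ is feasible, and
$$w(B)\le w(U)+\sum_{j=1}^k\big(16m+4H(m|U|)\big)\frac{w(x^*)}j=O(k^3\log k\cdot\log|U|)\cdot w(x^*).$$

We check (3) after every iteration, and restart with new sets $T_i$ if it fails. The expected number of trials is at most 2. For fixed $k$ there are polynomially many triples, so the sets $T_i$ can be found by the method of conditional expectations. This proves Theorem 1.1.

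## 5. Algorithm for Rooted NWSND (proof of Theorem 1.2)

We keep the iterations of section 4, and replace the sampling by the decomposition of Nutov [16]. We reprove it in our notation, because we need to know which of its families can be covered simultaneously.

Fix iteration $j$ and put $\lambda=k-j$. In this section, terminals are the nodes of $U-s$. Let $\mathcal T$ consist of the sets $X$ with $b(X)=\lambda$ that have the root outside and some terminal inside. The iteration must make $\mathcal T$ empty. When nodes are added to $B$, the members of $\mathcal T$ that they cover leave it, and no new members appear. By (4), $x^*/j$ remains a fractional cover of $\mathcal T$.

Every set with the root outside and a terminal inside has $b\ge\lambda$. So (2) gives the following for $X,Y\in\mathcal T$.

- **(a)** If some terminal is inside both $X$ and $Y$, then $X\cap Y,X\cup Y\in\mathcal T$. Moreover, every terminal inside $X\cup Y$ is inside $X$ or inside $Y$.
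- **(b)** If some terminal is inside $X$ and outside $Y$, and another is inside $Y$ and outside $X$, then $X-Y,Y-X\in\mathcal T$.

For the last claim of (a), note that the first inequality of (2) is an equality here. A terminal violating the claim would contribute 2 to its left side and at most 1 to its right side.

**LEMMA 5.1** (cf. [16]). *Suppose that every member of $\mathcal T$ has at least $\gamma\ge1$ terminals inside.*

(i) *If $\gamma>\lambda$, then $\mathcal T$ is uncrossable.*

(ii) *One can find at most $2\lambda/\gamma+1$ uncrossable subfamilies of $\mathcal T$ such that every member of $\mathcal T$ belonging to none of them has at least $2\gamma$ terminals inside.*

*In both cases the families satisfy Assumption 1 and have at most $|U|$ min-cores in total.*

*Proof.* (i) Suppose that (a) does not apply to $X,Y$. At most $\lambda$ terminals lie in $\partial Y$, so some terminal inside $X$ is outside $Y$. The same holds with $X$ and $Y$ exchanged, and (b) applies.

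(ii) Let $C_1,\dots,C_q$ be the minimal members of $\mathcal T$, and let $U_i$ be the set of terminals inside $C_i$. By (a), a member of $\mathcal T$ with a terminal of $U_i$ inside contains $C_i$. In particular the sets $U_i$ are disjoint, and $q\le|U|$.

Let $\mathcal T_i$ consist of the members of $\mathcal T$ that contain $C_i$ and no other $C_l$. A member in no $\mathcal T_i$ has at least $2\gamma$ terminals inside. By (a), $\mathcal T_i$ is closed under intersection and union. Let $M_i$ be its largest member.

For $l\ne i$, draw an arc from $i$ to $l$ if $U_l\subseteq\partial M_i$. All out-degrees are at most $\lambda/\gamma$, so the underlying graph can be colored greedily with at most $2\lambda/\gamma+1$ colors. For each color, take the union of the families $\mathcal T_i$ of that color.

Let $i\ne l$ have the same color, and let $X\in\mathcal T_i$ and $Y\in\mathcal T_l$. Some terminal of $U_l$ is not in $\partial M_i$. It is not inside $M_i$, so it is outside $M_i$, and hence outside $X$. Symmetrically, some terminal of $U_i$ is outside $Y$. By (b), $X-Y$ and $Y-X$ belong to $\mathcal T$. Being subsets of $X$ and $Y$, they belong to $\mathcal T_i$ and $\mathcal T_l$, respectively. So each color gives an uncrossable family.

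It remains to verify the computational claims. For a terminal $t$, the members of $\mathcal T$ with $t$ inside are minimum cuts in the hypergraph $\{\Omega(v):v\in B\}$. One minimum cut computation finds the smallest of them that contains a given edge, or the smallest that is not covered by a given set $J$ of pairs, if there is one. This gives the min-cores of $\mathcal T_J$.

The set $M_i$ is the union, over all edges $e$, of the smallest member containing $C_i+e$, taken whenever it exists and lies in $\mathcal T_i$. Finally, $\mathcal T_i=\{X\in\mathcal T:C_i\subseteq X\subseteq M_i\}$, so we can also compute the smallest member of $(\mathcal T_i)_J$, if any. $\square$

For $\gamma=1,2,4,\dots$, as long as $\gamma\le\lambda$, cover the families of (ii) by one application of Theorem 1.3. Then cover the remaining family, using (i). There are $O(\log k)$ applications and $O(k)$ families in total. So iteration $j$ costs $O(k+\log k\cdot\log|U|)\cdot w(x^*)/j$. Summing over $j$ proves Theorem 1.2.

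## 6. Hardness of NWSN and NWMFC (proof of Theorem 1.4)

A Label-Cover instance consists of a biregular bipartite graph with sides $P$ and $Q$, alphabets $\Sigma_P$ and $\Sigma_Q$, and a map $\pi_e:\Sigma_P\to\Sigma_Q$ for every edge $e$. A labeling satisfies $e=pq$ if $\pi_e$ takes the label of $p$ to the label of $q$. We use the following consequence of the PCP theorem and parallel repetition [1, 17]; see [8] for regularity.

*For $0<\delta<1/2$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(\log(1/\delta))}$ to a Label-Cover instance with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction of them.*

Take $\delta=1/(9k^8)$. The soundness argument below is of the agreement type used for Set-Cover in [8, 14].

**Tests.** Let $D$ be the degree of the vertices of $Q$, and identify the edges at each $q\in Q$ with $\mathbb Z_D$. Put $h=\lceil\log_2k\rceil$, and fix distinct sets $S_1,\dots,S_k\subseteq\{1,\dots,h\}$. A *test* is a pair $t=(q,z)$ with $q\in Q$ and $z=(z_0,\dots,z_h)\in\mathbb Z_D^{h+1}$. Its $i$th edge is
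$$e_i=z_0+\sum_{l\in S_i}z_l,$$
and $p_i$ denotes the end of $e_i$ in $P$. For $i\neq i'$, the edges $e_i,e_{i'}$ of a uniformly random test are independent uniform edges at a uniform vertex $q$. Let $T$ be the set of tests.

Both instances have the same weighted nodes:

- $(t,\beta)$ for $t\in T$ and $\beta\in\Sigma_Q$, of weight $1/|T|$;
- $(p,\alpha)$ for $p\in P$ and $\alpha\in\Sigma_P$, of weight $1/|P|$.

A solution defines lists $L(t)$ and $L(p)$ of chosen labels. We shall ensure that every feasible solution satisfies
$$\big|\{(\beta,i):\beta\in L(t)\cap\pi_{e_i}(L(p_i))\}\big|\ge k\quad\text{for every test }t.\tag{5}$$

**The NWSN instance.** Add nodes of weight zero: a root $s$, the tests $t$, and a node $(t,\beta,i)$ for all $t$, $\beta$, and $1\le i\le k$. The edges are:

- $k$ parallel edges from $t$ to each $(t,\beta)$;
- one edge from $(t,\beta)$ to each $(t,\beta,i)$;
- one edge from $(t,\beta,i)$ to each $(p_i,\alpha)$ with $\pi_{e_i}(\alpha)=\beta$;
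- $k$ parallel edges from each $(p,\alpha)$ to $s$.

Require $k$ edge-disjoint paths from every test to $s$. In a solution, consider the set consisting of $t$, the nodes $(t,\beta)$, and those nodes $(t,\beta,i)$ with $\beta\notin\pi_{e_i}(L(p_i))$. The number of solution edges leaving this set is at most the left side of (5). So (5) holds.

**The NWMFC instance.** For $i=1,\dots,k$, let $G_i$ be a graph on $s$, the tests, and the weighted nodes. It joins $t$ to each $(t,\beta)$, joins $(t,\beta)$ to $(p_i,\alpha)$ when $\pi_{e_i}(\alpha)=\beta$, and joins each $(p,\alpha)$ to $s$.

Let $\mathcal F_i$ be the family of Lemma 4.2 for $G_i$, with requirement 1 from each test to $s$, with $j=1$, and with both $B$ and the chosen terminal set equal to $T+s$. By Fact 4.1, a node set covers $\mathcal F_i$ exactly when it connects every test to $s$ in $G_i$. A path from $t$ to $s$ starts with $t,(t,\beta),(p_i,\alpha)$. So every index $i$ contributes a pair to (5).

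**LEMMA 6.1.** *If the formula is satisfiable, both instances have a solution of weight 2. Otherwise every solution has weight greater than $k/2$.*

*Proof.* Given a labeling that satisfies all edges, choose the label of $p$ for every $p$, and the label of $q$ for every test $(q,z)$. This is feasible in both instances and has weight 2.

Now consider a solution of weight at most $k/2$. The averages of $|L(t)|$ and of $|L(p)|$ are then at most $k/2$. So at least half of the tests have $|L(t)|<k$. By (5), each such test has indices $i\ne i'$ for which $\pi_{e_i}(L(p_i))$ and $\pi_{e_{i'}}(L(p_{i'}))$ intersect.

Let $e=pq$ and $e'=p'q$ be independent uniform edges at a uniform vertex $q$. There are fewer than $k^2/2$ pairs of indices, so $\pi_e(L(p))$ and $\pi_{e'}(L(p'))$ intersect with probability at least $1/k^2$. By regularity and Markov's inequality, each of $|L(p)|$ and $|L(p')|$ exceeds $2k^3$ with probability at most $1/(4k^2)$. Hence, with probability at least $1/(2k^2)$, the images intersect and both lists have size at most $2k^3$.

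Label each $p$ uniformly from $L(p)$. For each $q$, independently choose a uniform edge $e'=p'q$ and a uniform $\alpha'\in L(p')$, and label $q$ by $\pi_{e'}(\alpha')$. Use an arbitrary label when a list is empty. The expected fraction of satisfied edges is at least
$$\frac1{2k^2}\cdot\frac1{(2k^3)^2}=\frac1{8k^8}>\delta.$$
So the formula is satisfiable. $\square$

An algorithm with ratio at most $k/4$ therefore decides satisfiability. The instances have size $n\le n_0^{O(\log^2k)}$ and can be built within the same time bound, which is polynomial for fixed $k$.

For the second statement, assume that $\varepsilon\le1$, and take $k=\lceil\log^an_0\rceil$ with a constant $a>2c/\varepsilon$. The reduction is then quasi-polynomial, and $\log^cn=O(\log^{2c}n_0)=o(k^\varepsilon)$. Both stated ratios are below $k/4$ for large $n_0$. This proves Theorem 1.4.

## 7. Open problems

- Can the factor $\log k$ be removed from Theorem 1.1? It arises from raising the connectivity one unit at a time, which iterative rounding avoids for edge-weights.
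- Does NWSND admit ratio $O(\log|U|)+\mathrm{poly}(k)$? Theorem 1.2 comes within a factor $\log^2k$ of such a bound for rooted requirements.
- Does Theorem 2.2 extend from uncrossable families to weakly supermodular set-functions, with a constant independent of the largest function value?

## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] G. Călinescu, C. Chekuri, and J. Vondrák, *Disjoint bases in a polymatroid*, Random Structures Algorithms, 35 (2009), pp. 418–430.

[3] T. Chakraborty, J. Chuzhoy, and S. Khanna, *Network design for vertex connectivity*, in Proceedings of STOC, 2008, pp. 167–176.

[4] C. Chekuri, A. Ene, and A. Vakilian, *Prize-collecting survivable network design in node-weighted graphs*, in Proceedings of APPROX-RANDOM, 2012.

[5] C. Chekuri, A. Ene, and A. Vakilian, *Node-weighted network design in planar and minor-closed families of graphs*, ACM Trans. Algorithms, 17(2) (2021); arXiv:1910.07616.

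[6] J. Chuzhoy and S. Khanna, *An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design*, Theory Comput., 8 (2012), pp. 401–413.

[7] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proceedings of STOC, 2014, pp. 624–633.

[8] U. Feige, *A threshold of $\ln n$ for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[9] L. Fleischer, K. Jain, and D. P. Williamson, *Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems*, J. Comput. System Sci., 72 (2006), pp. 838–867.

[10] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson, *Improved approximation algorithms for network design problems*, in Proceedings of SODA, 1994, pp. 223–232.

[11] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica, 21 (2001), pp. 39–60.

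[12] P. N. Klein and R. Ravi, *A nearly best-possible approximation algorithm for node-weighted Steiner trees*, J. Algorithms, 19 (1995), pp. 104–115.

[13] J. Koutsoutis, J. Lerner, R. Levin, and J. Yu, *Stochastic gradient meets randomized rounding: New algorithms for node-weighted Steiner problems*, arXiv:2608.06807, 2026.

[14] D. Moshkovitz, *The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover*, Theory Comput., 11 (2015), pp. 221–235.

[15] Z. Nutov, *Approximating Steiner networks with node-weights*, SIAM J. Comput., 39 (2010), pp. 3001–3022.

[16] Z. Nutov, *Approximating minimum-cost connectivity problems via uncrossable bifamilies*, ACM Trans. Algorithms, 9(1) (2012), article 1.

[17] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[18] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani, *A primal-dual approximation algorithm for generalized Steiner network problems*, Combinatorica, 15 (1995), pp. 435–454.

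[19] L. A. Wolsey, *An analysis of the greedy algorithm for the submodular set covering problem*, Combinatorica, 2 (1982), pp. 385–393.
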